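\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb, amsmath, amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\mb}{\mathbf}
\newtheorem{proposition}{Proposition}

\title{\textbf{Uniqueness for the trace Lasso: \\ a short proof without perturbation theory}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grave, Obozinski and Bach showed that a strongly convex loss penalized by the trace Lasso has a single minimizer, however correlated the covariates are. Their proof relies on a second-order expansion of the trace norm, obtained by contour integration, and on a decomposition of the correlation graph. In this paper, we give a proof that needs neither. It fits on about a page, and uses only the singular value decomposition and the monotonicity of eigenvalues. It applies to every strictly convex loss, and extends to penalties built from a matrix other than the design.
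\end{abstract}

\section{Introduction}
Sparse linear models are often used to decide which variables matter. This requires the estimated coefficients, and not only the predictions, to be determined by the data. The Lasso~\cite{tibshirani1996} does not always meet this requirement: if a selected covariate is duplicated, its weight can be shared between the two copies in any proportion.

The trace Lasso of Grave, Obozinski and Bach~\cite{grave2011} is a penalty that depends on the design. For normalized covariates, it equals the $\ell_1$-norm when they are orthogonal and the $\ell_2$-norm when they are identical. The main theorem of~\cite{grave2011}, their Proposition~1, says that the resulting estimator is always unique. This does not follow from a general convexity principle: the data fitting term is constant along the nullspace of the design, and the penalty is linear along every ray from the origin, including the rays in that nullspace.

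The only earlier proof that we know of is the original one, which takes several pages of spectral perturbation analysis. Our aim is to replace it by elementary algebra:
\begin{itemize}
\item In Section~\ref{unique}, we state the theorem, outline the new proof and compare it with the original. The complete argument is in Appendices~\ref{triangle} and~\ref{mainproof}, and uses no result from~\cite{grave2011}.
\item In Section~\ref{family}, we observe that the same argument covers a larger family of penalties.
\end{itemize}

\paragraph{Notations.}
We write $\mb{M}^{(i)}$ for the $i$-th column of a matrix $\mb{M}$, and $\|\mb{M}\|_*$ for its trace norm. This is the sum of its singular values, or equivalently of the square roots of the eigenvalues of $\mb{M}\mb{M}^\top$. Given $\mb{u} \in \mathbb{R}^p$, the diagonal matrix with entries $u_i$ is $\Diag(\mb{u})$. For $S \subseteq \{1,\dots,p\}$, the vector $\mb{u}_S \in \mathbb{R}^p$ agrees with $\mb{u}$ on $S$ and vanishes elsewhere.

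\section{Definition and uniqueness of the estimator}
Let $\mb{X} \in \mathbb{R}^{n \times p}$ be a design matrix, $y_1,\dots,y_n$ the responses and $\ell$ a real-valued loss function. The trace Lasso estimator minimizes over $\mb{w} \in \mathbb{R}^p$ the function
\begin{equation}
\label{erm}
F(\mb{w}) = L(\mb{X}\mb{w}) + \lambda\, \Omega(\mb{w}),
\quad \text{where} \quad
L(\mb{t}) = \frac{1}{n}\sum_{i=1}^n \ell(y_i, t_i)
\quad \text{and} \quad
\Omega(\mb{w}) = \|\mb{X}\Diag(\mb{w})\|_*.
\end{equation}
Throughout, $\lambda > 0$ and no column of $\mb{X}$ is zero, so that $\Omega$ is a norm. Both conditions are implicit in~\cite{grave2011}, and neither can be dropped: $F$ does not depend on $w_i$ if $\mb{X}^{(i)} = \mb{0}$, and it is constant along the nullspace of $\mb{X}$ if $\lambda = 0$. We assume nothing else about $n$, $p$ or $\mb{X}$.

\subsection{Related work}
For a strictly convex loss and a convex penalty, it is classical that all minimizers give the same predictions; see Tibshirani~\cite{tibshirani2013} for the case of the Lasso. The difficulty is to pass from the predictions to the coefficients.

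To do so, Grave, Obozinski and Bach~\cite[Appendices A and B]{grave2011} expand the trace norm to second order, using Jordan--Wielandt matrices and Cauchy's formula as in~\cite{bach2008}. They apply this expansion at an interior point $\mb{w}$ of a segment of minimizers with direction $\delta$. By simultaneous diagonalization, they find that the ratios $\delta_i / w_i$ agree on correlated covariates. They then split the support of $\mb{w}$, and the penalty, along the connected components of the correlation graph. Finally, they get a contradiction by deleting a component of $\mb{w}$ that lies in the nullspace of $\mb{X}$. Two ingredients of our proof come from theirs: Eq.~(\ref{cross}) below is their relation between ratios with the denominators cleared, and we also conclude by deleting a part of a minimizer.

The flat parts of the trace norm have also been studied in their own right. Thompson~\cite{thompson1979} analyzed the equality case of the matrix-valued triangle inequality. Hoheisel and Paquette~\cite[Theorem~3.4]{hoheisel2022} showed that the trace norm is constant on a segment exactly when the endpoints have the same norm and a common polar factor. They deduced uniqueness criteria, which have to be checked at a given solution. They also record that deleting nonzero columns strictly decreases the trace norm~\cite[Lemma~2.2]{hoheisel2022}. We use both the common polar factor and this strict decrease. Neither is new, and we prove each in a few lines.

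\subsection{The trace Lasso has a unique minimum}
\label{unique}
The following statement contains Proposition~1 of~\cite{grave2011}, which is the strongly convex case.

\begin{proposition}
\label{main}
If $\ell$ is strictly convex in its second argument, then $F$ has at most one minimizer. If $\ell$ is strongly convex in its second argument, then $F$ has exactly one minimizer.
\end{proposition}

The proof, given in Appendix~\ref{mainproof}, takes two minimizers $\mb{u}$ and $\mb{v}$ and has three steps.
\begin{enumerate}
\item The matrices $\mb{A} = \mb{X}\Diag(\mb{u})$ and $\mb{B} = \mb{X}\Diag(\mb{v})$ achieve equality in the triangle inequality. Since diagonal matrices commute, $\mb{A}\mb{B}^\top$ is symmetric, and the equality case transfers this symmetry to $\mb{A}^\top\mb{B}$.
\item Summing this symmetry relation over the set $S$ where $\mb{u}$ and $\mb{v}$ differ gives $\mb{X}\mb{u}_S = \mb{0}$.
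\item Deleting $\mb{u}_S$ from $\mb{u}$ leaves the predictions unchanged, so optimality forces $\mb{u}_S = \mb{0}$. Likewise $\mb{v}_S = \mb{0}$, and therefore $\mb{u} = \mb{v}$.
\end{enumerate}
The simplification lies in the first two steps. The first replaces the contour integrals, the second-order expansion and the simultaneous diagonalization. The second replaces the choice of an interior minimizer, the connected components and the decomposition of the penalty over them.

\subsection{A larger family of penalty functions}
\label{family}
Grave, Obozinski and Bach also consider the norms $\Omega_{\mb{P}}(\mb{w}) = \|\mb{P}\Diag(\mb{w})\|_*$, where $\mb{P}$ need not be the design. Uniqueness persists as long as $\mb{P}$ does not treat two correlated covariates as orthogonal.

\begin{proposition}
\label{general}
Let $\mb{P} \in \mathbb{R}^{k \times p}$ have no zero column, and assume that $(\mb{X}^\top\mb{X})_{ij} = 0$ whenever $(\mb{P}^\top\mb{P})_{ij} = 0$. Then Proposition~\ref{main} holds with $\Omega_{\mb{P}}$ in place of $\Omega$.
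\end{proposition}

The proof is in Appendix~\ref{generalproof}. For example, the assumption holds if $\mb{P}^\top\mb{P} = (1-\alpha)\mb{X}^\top\mb{X} + \alpha\mb{I}$ with $0 \leq \alpha < 1$. The excluded endpoint $\alpha = 1$ is the Lasso, for which uniqueness can fail.

\section{Conclusion}
The uniqueness of the trace Lasso estimator can be proved without computing the curvature of the trace norm. The equality case of the triangle inequality already shows that the coordinates on which two minimizers differ contribute nothing, taken together, to the predictions. The penalty then forces them to vanish.

\appendix

\section{Equality in the triangle inequality}
\label{triangle}
Let $\mb{M}$ be a square matrix, with singular value decomposition $\mb{M} = \sum_k s_k \mb{a}_k \mb{b}_k^\top$, where $s_k > 0$ and $\mb{a}_k$, $\mb{b}_k$ are unit vectors. Then
\begin{equation}
\label{trace}
\tr(\mb{M}) = \sum_k s_k\, \mb{b}_k^\top \mb{a}_k \leq \sum_k s_k = \|\mb{M}\|_*.
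\end{equation}
Equality forces $\mb{a}_k = \mb{b}_k$ for all $k$, and so implies that $\mb{M}$ is symmetric.

\begin{proposition}
\label{transfer}
Let $\mb{A}$ and $\mb{B}$ be real matrices of the same size, with $\|\mb{A}+\mb{B}\|_* = \|\mb{A}\|_* + \|\mb{B}\|_*$. If $\mb{A}\mb{B}^\top$ is symmetric, then so is $\mb{A}^\top\mb{B}$.
\end{proposition}

\begin{proof}
We may assume that $\mb{A}$ and $\mb{B}$ are square: appending zero rows or columns preserves trace norms, and at most borders the two products with zeros. Take a singular value decomposition $\mb{A}+\mb{B} = \mb{U}\Diag(\mb{s})\mb{V}^\top$ with $\mb{U}$ and $\mb{V}$ orthogonal, and let $\mb{Q} = \mb{V}\mb{U}^\top$. Since $\mb{Q}$ is orthogonal,
\begin{equation*}
\tr(\mb{Q}\mb{A}) + \tr(\mb{Q}\mb{B}) = \tr\big(\mb{V}\Diag(\mb{s})\mb{V}^\top\big) = \|\mb{A}+\mb{B}\|_* = \|\mb{Q}\mb{A}\|_* + \|\mb{Q}\mb{B}\|_*.
\end{equation*}
Thus $\mb{Q}\mb{A}$ and $\mb{Q}\mb{B}$ both achieve equality in Eq.~(\ref{trace}), and both are symmetric. It follows that
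\begin{equation*}
\mb{A}^\top\mb{B} = (\mb{Q}\mb{A})^\top(\mb{Q}\mb{B}) = (\mb{Q}\mb{A})(\mb{Q}\mb{B})^\top = \mb{Q}\,(\mb{A}\mb{B}^\top)\,\mb{Q}^\top,
\end{equation*}
which is symmetric.
\end{proof}

\section{Proof of proposition~\ref{main}}
\label{mainproof}
If $\ell$ is strongly convex, then $L$ is continuous and bounded below. As $\Omega$ is a norm, $F$ is then continuous and coercive, and has a minimizer. It remains to prove uniqueness when $\ell$, and hence $L$, is strictly convex. Let $\mb{u}$ and $\mb{v}$ be minimizers of $F$, and set
\begin{equation*}
\mb{G} = \mb{X}^\top\mb{X}, \qquad S = \{ i : u_i \neq v_i \}.
\end{equation*}

\paragraph{Step 1: a symmetry relation.}
By convexity,
\begin{equation*}
L\Big(\frac{\mb{X}\mb{u}+\mb{X}\mb{v}}{2}\Big) \leq \frac{L(\mb{X}\mb{u}) + L(\mb{X}\mb{v})}{2}
\qquad \text{and} \qquad
\Omega\Big(\frac{\mb{u}+\mb{v}}{2}\Big) \leq \frac{\Omega(\mb{u}) + \Omega(\mb{v})}{2}.
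\end{equation*}
Both are equalities, since otherwise $F((\mb{u}+\mb{v})/2) < \min F$. The first gives $\mb{X}\mb{u} = \mb{X}\mb{v}$, by strict convexity. The second gives $\|\mb{A}+\mb{B}\|_* = \|\mb{A}\|_* + \|\mb{B}\|_*$ for $\mb{A} = \mb{X}\Diag(\mb{u})$ and $\mb{B} = \mb{X}\Diag(\mb{v})$. The matrix $\mb{A}\mb{B}^\top = \mb{X}\Diag(\mb{u})\Diag(\mb{v})\mb{X}^\top$ is symmetric. By Proposition~\ref{transfer}, so is $\mb{A}^\top\mb{B} = \Diag(\mb{u})\,\mb{G}\Diag(\mb{v})$, that is,
\begin{equation}
\label{cross}
G_{ij}\, u_i v_j = G_{ij}\, v_i u_j \qquad \text{for all } i, j.
\end{equation}

\paragraph{Step 2: $\mb{u}_S$ is in the nullspace of $\mb{X}$.}
For every $i$, using Eq.~(\ref{cross}), then the fact that $\mb{u}-\mb{v}$ vanishes outside $S$, and then $\mb{X}\mb{u} = \mb{X}\mb{v}$, we get
\begin{equation*}
(u_i - v_i) \sum_{j \in S} G_{ij} u_j
= u_i \sum_{j \in S} G_{ij} (u_j - v_j)
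= u_i \big[\mb{G}(\mb{u}-\mb{v})\big]_i = 0.
\end{equation*}
Hence $[\mb{G}\mb{u}_S]_i = 0$ for all $i \in S$, and $\|\mb{X}\mb{u}_S\|_2^2 = \sum_{i \in S} u_i [\mb{G}\mb{u}_S]_i = 0$.

\paragraph{Step 3: $\mb{u}_S$ vanishes.}
Let $\mb{z} = \mb{u} - \mb{u}_S$ and $\mb{C} = \mb{X}\Diag(\mb{z})$. By Step~2, $\mb{X}\mb{z} = \mb{X}\mb{u}$. Suppose that $\mb{u}_S \neq \mb{0}$. Since no column of $\mb{X}$ is zero, the positive semidefinite matrix
\begin{equation*}
\mb{A}\mb{A}^\top - \mb{C}\mb{C}^\top = \sum_{i \in S} u_i^2\, \mb{X}^{(i)} \mb{X}^{(i)\top}
\end{equation*}
has positive trace. Adding a positive semidefinite matrix to a symmetric matrix decreases none of its ordered eigenvalues, by the Courant--Fischer formula. So each eigenvalue of $\mb{A}\mb{A}^\top$ is at least the corresponding eigenvalue of $\mb{C}\mb{C}^\top$, and at least one is strictly larger because the traces differ. Summing square roots gives $\Omega(\mb{z}) < \Omega(\mb{u})$, and so $F(\mb{z}) < F(\mb{u})$, a contradiction.

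Therefore $\mb{u}_S = \mb{0}$. Exchanging $\mb{u}$ and $\mb{v}$, which does not change $S$, gives $\mb{v}_S = \mb{0}$. Since $\mb{u}$ and $\mb{v}$ agree outside $S$, we conclude that $\mb{u} = \mb{v}$. \qed

\section{Proof of proposition~\ref{general}}
\label{generalproof}
Existence follows as before, since $\Omega_{\mb{P}}$ is a norm. For uniqueness, define $\mb{A}$, $\mb{B}$ and $\mb{C}$ in Appendix~\ref{mainproof} with $\mb{P}$ in place of $\mb{X}$, and keep $\mb{G} = \mb{X}^\top\mb{X}$. Step~1 gives $\mb{X}\mb{u} = \mb{X}\mb{v}$ and $(\mb{P}^\top\mb{P})_{ij}(u_i v_j - v_i u_j) = 0$ for all $i, j$. By the assumption on $\mb{P}$, this implies Eq.~(\ref{cross}), so Step~2 is unchanged. Step~3 then applies with the nonzero columns $\mb{P}^{(i)}$ in place of $\mb{X}^{(i)}$. \qed

\end{document}
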